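# Robust Learning against Many Reweighing Functions: The Sample Complexity of the Adversarial Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who expects covariate shift, but does not know the test distribution, can judge a model by its *adversarial loss*: its largest loss over a family of reweighings of the training distribution. Wen, Yu and Greiner (2014) proved that the empirical adversarial loss converges, without a rate, for one fixed model and a fixed number $k$ of basis functions. We determine, up to absolute constants, how many samples are needed to estimate this loss uniformly over a class of pseudo-dimension $d$, and to minimize it. Take accuracy $\epsilon$, confidence $1-\delta$ and density ratios at most $M$. For general convex adversaries with normalization margin $\gamma$, the answer is
$$\frac{M}{\epsilon^2}\left(d+\frac{k+\log(1/\delta)}{\gamma^2}\right),$$
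and the empirical game attains it. For the box-constrained adversary of Wen et al., with arbitrarily overlapping basis functions, the answer is
$$\frac{M}{\epsilon^2}\left(d+\log\frac1\delta+\frac{k}{\log\left(2+\frac{k}{d\log(1/\epsilon)+\log(1/\delta)}\right)}\right).$$
Here no margin is needed, the empirical game is suboptimal, and a corrected estimator can succeed with fewer samples than basis functions.

## 1. Introduction

A predictor is often trained on one population and used on another. A hospital that adopts a prognostic model may see a mix of ages, tumour stages and comorbidities unlike the mix in the training records. An analyst would like to guard against many such changes at once. Yet every additional kind of change gives sampling noise another way to look like a weakness of the model.

Wen et al. (2014) describe this situation as a game. The learner picks a model, and an adversary picks a normalized combination of $k$ basis functions with which to reweigh the loss. Their main theorem (Theorem 5 of that paper) says that the adversary's empirical payoff converges in probability to its population payoff. The theorem gives no rate. It concerns a fixed model, although it is applied to fitted ones. It also keeps $k$ fixed, although their experiments use one kernel per training point.

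This paper makes two contributions. First, in the generality of that theorem, we replace convergence by a uniform finite-sample bound and prove that no method improves it by more than a constant factor. Second, for the box-constrained adversary that Wen et al. use in practice, we construct an estimator that does better than the empirical game, and we prove a lower bound that matches it in all five parameters. The gain is a factor of $\log k$ for simple model classes, and our formula shows how it fades as the class, the accuracy or the confidence grows.

For the user, these results give a test with two-sided guarantees for whether reweighing can help. They also cover the game with moment matching penalties.

## 2. Related Work

The game, and its use for detecting dominant strategies, are due to Wen et al. (2014). Agarwal & Zhang (2022) give finite-sample bounds on worst-case risk and regret over a finite class $\mathcal W$ of weights that are already normalized under the training distribution. Their bounds contain $\log|\mathcal W|$, which is of order at least $k$ for a discretized $k$-dimensional adversary. The group-robust bounds of Soma et al. (2022), in an oracle model, are also linear in the number of groups. Duchi et al. (2020) and Li et al. (2024) study worst-case subpopulations through smoothness of the conditional risk, or through a regression estimate of it. Paes et al. (2023) test for equal performance across many disjoint groups.

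Logarithmic gains over plug-in estimation are known for non-smooth functionals (Lepski et al., 1999; Cai & Low, 2011; Valiant & Valiant, 2011). The closest result is that of Jiao et al. (2018), who obtain the rate $\sqrt{k/(n\log n)}$ for one $L_1$ distance on $k$ symbols when $\log n=O(\log k)$. In our terms this corresponds to one model, disjoint groups, and constant $M$ and $\delta$. We need overlapping basis functions, the right dependence on $M$, and uniformity over infinitely many models. Getting uniformity by repeating an estimator and taking medians would multiply the sample size by the entropy of the class. We also prove lower bounds for choosing a model, which do not follow from lower bounds for estimating a number.

Several of our tools are borrowed. The dual formula is that of Rockafellar & Uryasev (2000). Our estimator combines the classical Poisson mixture representation of the noncentral chi-square law with a deconvolving kernel (Stefanski & Carroll, 1990); Teh & Polyanskiy (2023) give a related comparison of Poisson and Gaussian mixtures. Splitting coordinates into heavy and light ones, and using priors with nearly equal Poisson mixtures, are standard in the functional estimation work cited above. The lower bounds also use soft covering (Wyner, 1975) and Assouad's method (see Tsybakov, 2009).

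## 3. The Reweighing Game with a Finite Sample

Let $P$ be the training distribution of $z=(x,y)$, let $P_n$ be the empirical measure of $n$ i.i.d. draws, and write $Pf=\int f\,dP$. A model $\theta\in\Theta$ has a loss function $\ell_\theta(z)\in[0,1]$, and $\mathcal F=\{\ell_\theta:\theta\in\Theta\}$. We make the usual measurability assumptions; a countable class is enough.

The adversary has bounded basis functions $\phi_1,\dots,\phi_k\ge0$ of $x$ and a compact convex set $\mathcal A^S\subset\mathbb R_+^k$. With $w_\alpha=\sum_j\alpha_j\phi_j$, its population and empirical strategy sets are
$$\mathcal A_\infty=\{\alpha\in\mathcal A^S:Pw_\alpha=1\},\qquad \mathcal A_n=\{\alpha\in\mathcal A^S:P_nw_\alpha=1\}.$$
The adversarial loss and its empirical version are
$$L(\ell)=\max_{\alpha\in\mathcal A_\infty}P(w_\alpha\ell),\qquad L_n(\ell)=\max_{\alpha\in\mathcal A_n}P_n(w_\alpha\ell).$$
We write $L(\theta)$ for $L(\ell_\theta)$. The set $\mathcal A_\infty$ depends on $P$, so it is unknown to the learner.

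Below, $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We take $k\ge3$, $M\ge4$, $0<\gamma\le1/4$ and $0<\epsilon,\delta\le c_0$, where $c_0$ is a small absolute constant.

### 3.1. Measuring the Two Players

We measure the learner by the pseudo-dimension $d$ of $\mathcal F$. The case $d=0$ is a single loss function. By Haussler (1995), for every probability measure $Q$ the class has a $u$-cover in $L_1(Q)$, with centres in $\mathcal F$, of size at most $e(d+1)(2e/u)^d$. Hence the covering numbers satisfy
$$\log N(u,\mathcal F,L_1(Q))\le4d\log(e/u)\qquad(0<u\le1).\tag{1}$$
Our upper bounds use only (1). For the adversary we consider two settings.

**Definition 1 (Admissibility).** *In the* convex setting, *$\mathcal A^S$ is any compact convex set on which $w_\alpha\le M$, and $P$ is admissible if*
$$\min_{\mathcal A^S}Pw_\alpha\le1-\gamma\quad\text{and}\quad\max_{\mathcal A^S}Pw_\alpha\ge1+\gamma .$$
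*In the* box setting, *$\mathcal A^S=[0,1]^k$, and $P$ is admissible if $\mathcal A_\infty\ne\emptyset$ and $w_\alpha\le M$ almost surely for each $\alpha\in\mathcal A_\infty$.*

The convex setting quantifies the hypotheses of Wen et al. Their relative interior condition gives a margin $\gamma>0$ unless $\mathcal A^S$ lies inside the hyperplane $Pw_\alpha=1$. Their proof also needs to exclude that case, in which $\mathcal A_n$ can be empty.

The box setting is their game with $0\le\alpha_j\le B$, after absorbing $B$ into $\phi_j$. Here $M$ bounds only the density ratios that the adversary can play. For overlapping kernels this can be far smaller than $\sup_x\sum_j\phi_j(x)$.

**Definition 2 (Sample Complexity).** *Fix a setting. The* estimation complexity *is the least $n$ such that every game with $k$ basis functions and pseudo-dimension at most $d$ has an $n$-sample estimator $\tilde L$ satisfying $\sup_\theta|\tilde L(\theta)-L(\theta)|\le\epsilon$ with probability at least $1-\delta$, under every admissible $P$. The* learning complexity *is defined in the same way, with the goal $L(\hat\theta)\le\inf_\theta L(\theta)+\epsilon$. Procedures may be randomized and may depend on the game and the parameters.*

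### 3.2. The Dual of the Box Game

Fix $\ell$ and put $g_j=P\phi_j$ and $h_j=P(\phi_j\ell)$. For $S\subseteq[k]$, let $\phi_S$, $g_S$ and $h_S$ denote the sums over $j\in S$. Define
$$U_S(\eta)=\sum_{j\in S}(h_j-\eta g_j)_+=\max_{S'\subseteq S}(h_{S'}-\eta g_{S'}),\qquad F(\eta)=\eta+U_{[k]}(\eta).$$
The function $F$ is convex, and $F(\eta+t)\le F(\eta)+t$ for $t\ge0$. Linear programming duality gives
$$L(\ell)=\min_{\eta\in\mathbb R}F(\eta).\tag{2}$$
There is a minimizer $\eta^*\in[0,1]$, because $0\le h_j\le g_j$ and $g_{[k]}\ge1$.

The vector $\mathbf 1_S/\max(1,g_S)$ can be increased coordinatewise to a point of $\mathcal A_\infty$. So, for admissible $P$,
$$\phi_S\le M\max(1,g_S)\quad\text{almost surely.}\tag{3}$$

One special case will recur. In a *buffered game*, $x\in\{0,1,\dots,k'\}$ with $k'<k$, the basis functions are $\phi_j=M\mathbf 1\{x=j\}$ for $0\le j\le k'$, and every loss equals $1/2$ when $x=0$. Unused basis functions are set to zero, here and elsewhere. Every $P$ is admissible. If $P(x\ne0)\le1/M$, then any $\alpha_1,\dots,\alpha_{k'}\in[0,1]$ can be normalized by a choice of $\alpha_0\in[0,1]$, so
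$$L(\ell)=\tfrac12+\sum_{j=1}^{k'}(h_j-g_j/2)_+.\tag{4}$$

## 4. Relating the Sample Size to the Adversary

This section states the results, which are proved in Appendix A. We begin with the sharp form of the convergence theorem of Wen et al.

**Theorem 3.** *In the convex setting, the estimation complexity (for $d\ge0$) and the learning complexity (for $d\ge1$) are both*
$$\asymp\ \frac{M}{\epsilon^2}\left(d+\frac{k+\log(1/\delta)}{\gamma^2}\right).$$
*The upper bounds are attained by $L_n$ and its approximate minimizers.*

So the empirical game cannot be improved for all convex adversaries at once. The margin multiplies the cost of the adversary's dimension, but not that of the learner's. The box behaves differently, and this is our main result.

**Theorem 4.** *Let $D=d\log(1/\epsilon)+\log(1/\delta)$. In the box setting, the estimation complexity (for $d\ge0$) and the learning complexity (for $d\ge1$) are both*
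$$\asymp\ \frac{M}{\epsilon^2}\left(d+\log\frac1\delta+\frac{k}{\log(2+k/D)}\right).\tag{5}$$

No relation between $k$, $d$, $M$, $\epsilon$ and $\delta$ is assumed. In particular, the factor $\log(1/\epsilon)$ in $D$ is necessary. When $\epsilon\le e^{-k}$ and $\delta$ is constant, a class of pseudo-dimension one can cost $\log k$ times as many samples as a single model.

The empirical game does not attain (5).

**Proposition 5.** *For every $n\ge64M$ there are a buffered game and a distribution for which, with probability at least $1/64$,*
$$L_n(\ell)-L(\ell)\ge c\min\{1,\sqrt{Mk/n}\}.$$
*With two models, the same lower bound holds for the excess adversarial loss of the minimizer of $L_n$.*

For fixed $M$, $d$ and $\gamma$, worst-case consistency therefore holds under exactly the following conditions.

| Adversary | Empirical game | Best procedure |
|---|---|---|
| General convex set | $k=o(n)$ | $k=o(n)$ |
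| Box | $k=o(n)$ | $k=o(n\log n)$ |

For the box, the empirical game is read in its dual form when $\mathcal A_n$ is empty. Its upper bound is Step 1 in the proof of Theorem 4.

Wen et al. call a model *dominant* if it minimizes the reweighed loss for every $\alpha\in\mathcal A_\infty$. Equivalently, its worst-case regret $\mathrm{Reg}(\theta)=\sup_{\theta'}L(\ell_\theta-\ell_{\theta'})$ is zero; this is the criterion studied by Agarwal & Zhang (2022). Wen et al. note that their own comparison of losses can refute dominance but cannot confirm it. Uniform estimation gives a guarantee in both directions.

**Corollary 6.** *In either setting, a constant multiple of the sample size in the corresponding theorem suffices to estimate $\mathrm{Reg}(\theta)$ within $\epsilon$ for all $\theta$, with probability $1-\delta$. On this event, the test that accepts when the infimum of the estimates is at most $\epsilon$ accepts if a dominant strategy exists, and rejects if every model has regret at least $3\epsilon$.*

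Unlabelled test data can also be used. Let $\zeta(x)\in\mathbb R^p$ be features with $\|\zeta(x)\|\le1$ in some norm, and let $\bar\zeta$ be their test mean. The penalized moment matching game has value
$$L^{\rm MM}(\theta,\bar\zeta)=\max_{\alpha\in\mathcal A_\infty}\big\{P(w_\alpha\ell_\theta)-\|P(w_\alpha\zeta)-\bar\zeta\|\big\}.$$

**Corollary 7.** *The upper bounds of Theorems 3 and 4, with $d+p$ in place of $d$, hold for estimating $L^{\rm MM}$ uniformly over $\theta$ and $\bar\zeta$.*

## 5. Two Illustrations

Both illustrations are analytical; we report no experiments.

### 5.1. A Toy Game of Pure Noise

Take a buffered game with $k$ of order $n/M$. Outside the buffer, let the loss of one model be a fair coin, and let a second model have a deterministic loss slightly above $1/2$. The first model is dominant. The empirical adversary, however, puts its weight on the groups whose coins fell badly. As the proof of Proposition 5 shows, this inflates the first model's adversarial loss by a constant, with constant probability, however large $n$ is. The empirical game then prefers the dominated model. For fixed $M$, the estimator of Theorem 4 has vanishing error on this example.

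### 5.2. One Kernel per Training Point

Suppose there are $k=n$ Gaussian kernels, centred at points drawn independently of the sample used for estimation. Theorem 4 applies conditionally on the centres. For fixed $d$, $\delta$ and density ratio bound $M$, it gives uniform error $O(\sqrt{M/\log n})$ for any bandwidth and input dimension. A bound that is linear in $k$ gives no convergence here.

## 6. Conclusions

We have found the sample complexity of the reweighing game for general convex adversaries and for the box. The empirical game is optimal in the first case and loses up to a factor of $\log k$ in the second. Our guarantees are statistical: the corrected estimator need not be convex in $\theta$, and we do not give an efficient way to minimize it. We also do not claim that the test of Corollary 6 is optimal for the exact null hypothesis of dominance.

## Appendix A

Rescaling $\epsilon$ or $\delta$ by a constant changes our formulas only by constant factors. An approximate minimizer of a uniformly accurate estimate is an accurate learner. It therefore suffices to prove upper bounds for estimation with error $C\epsilon$, and lower bounds for learning. A learning lower bound that uses only two models also applies to estimation with $d=0$, since the two models can be estimated separately.

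Both upper bounds use the following standard fact.

**Lemma 8.** *Suppose $\mathcal F$ satisfies (1), $0\le w\le M$ almost surely, and $Pw\le1$. If $t\ge1$ and $m\ge CM(d+t)/\epsilon^2$, then $\sup_{\ell\in\mathcal F}|(P_m-P)(w\ell)|\le\epsilon$ with probability at least $1-e^{-t}$.*

*Proof.* Call the supremum $Z$. Since $\|\ell-\ell'\|_{L_2(Q)}^2\le\|\ell-\ell'\|_{L_1(Q)}$, the $L_2(Q)$ entropy is at most $8d\log(e/u)$. Symmetrization and Dudley's integral, with $Q\propto w^2P_m$, give $\mathbb EZ\le C\sqrt{(d+1)Pw^2/m}$. The functions $w\ell$ have range and variance at most $M$, and $Pw^2\le M$. Talagrand's inequality (Bousquet, 2002) then gives $Z\le2\mathbb EZ+C(\sqrt{Mt/m}+Mt/m)$ with probability $1-e^{-t}$. □

### Proof of Theorem 3

#### Upper bound

Let $\mathcal W=\{w_\alpha:\alpha\in\mathcal A^S,\ Pw_\alpha\le2\}$. The set $\mathcal B=\mathrm{conv}(\mathcal W\cup-\mathcal W)$ is the unit ball of a norm in dimension at most $k$. It has a $\frac12$-net in that norm with at most $5^k$ points. The supremum of any seminorm over $\mathcal B$ is at most twice its maximum over the net.

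Each net point is $uw-(1-u)w'$ with $w,w'\in\mathcal W$ and $u\in[0,1]$. Apply Lemma 8 to the halves of these at most $2\cdot5^k$ weights, once for the class $\{1\}$ and once for $\mathcal F$. At the stated sample size, with probability $1-\delta$,
$$|(P_n-P)w|\le\gamma\epsilon,\qquad|(P_n-P)(w\ell)|\le\epsilon\qquad(w\in\mathcal W,\ \ell\in\mathcal F).\tag{6}$$

Choose $w^\pm\in\mathcal W$ with $Pw^\pm=1\pm\gamma$. Let $w=w_\alpha$ with $\alpha\in\mathcal A_n$. If $Pw>2$, then some $w'$ on the segment from $w^-$ to $w$ has $Pw'=2$ and $P_nw'\le1$, contradicting (6). So $w\in\mathcal W$ and $|Pw-1|\le\gamma\epsilon$. Mixing $w$ with $w^+$ or $w^-$, with mixing weight at most $\epsilon$, makes its mean exactly one. Hence
$$L(\ell)\ge(1-\epsilon)P(w\ell)\ge P_n(w\ell)-2\epsilon .$$

Conversely, $P_nw^+\ge1+\gamma/2$ and $P_nw^-\le1-\gamma/2$. So a mixing weight of at most $2\epsilon$ moves any point of $\mathcal A_\infty$ into $\mathcal A_n$. Thus $\mathcal A_n\ne\emptyset$ and $L_n(\ell)\ge L(\ell)-3\epsilon$.

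#### Lower bound from the model class

Agnostic learning of a binary class of VC dimension $d\ge1$, to excess error $\epsilon$ with confidence $1-2\delta$, is impossible from $n_0=\lfloor c(d+\log(1/\delta))/\epsilon^2\rfloor$ examples (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). Use the class of all labellings of $d$ points, which has two members when $d=1$.

Place this problem on a group of probability $1/M$, and let the loss be zero on a second group. Use the box, with basis functions equal to $M$ times the two group indicators. These distributions are admissible in both settings, and $L(\theta)$ is the classification error on the first group.

If $n\le Mn_0/2$, then more than $n_0$ points fall in that group with probability at most $e^{-n_0/6}\le\delta$. A successful $n$-sample learner could then be simulated from $n_0$ examples with confidence $1-2\delta$. Therefore, in both settings,
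$$n\ge cM(d+\log(1/\delta))/\epsilon^2.\tag{7}$$

#### Lower bound from the adversary

Let $1\le k'\le(k-1)/2$, $q=2(1+2\gamma)/M\le3/4$ and $\sigma=100\gamma\epsilon$. The covariate takes the value $0$ or a value $(j,s)\in[k']\times\{\pm1\}$, and the basis functions are the indicators of these values. For $u\in\{\pm1\}^{k'}$ set
$$P_u(0)=1-q,\qquad P_u(j,s)=\frac{q}{2k'}(1+\sigma su_j).$$
Given a list $V$ of sign vectors, the adversary plays in the convex hull of
$$w_0=\frac{1-\gamma}{1-q}\mathbf 1\{x=0\}\quad\text{and}\quad w_v=M\sum_j\mathbf 1\{x=(j,-v_j)\}\quad(v\in V).$$
All these weights are at most $M$. Their means are $P_uw_0=1-\gamma$ and
$$P_uw_v=(1+2\gamma)\big(1-\sigma\langle u,v\rangle/k'\big)\in[1+\gamma,1+3\gamma],$$
so every $P_u$ is admissible.

For the loss $\mathbf 1\{x\ne0\}$, solving the normalization constraint gives
$$L=\gamma+\frac{(1-\gamma)\gamma}{t_u-1+\gamma},\qquad t_u=\min_{v\in V}P_uw_v .$$
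The slope in $t_u$ is at most $-3/(64\gamma)$. Thus $L$ has a common value $L^*$ for all $u\in V$, while $L\le L^*-2.3\epsilon$ whenever $\max_v\langle u,v\rangle\le k'/2$. Add a second model with constant loss $L^*-1.1\epsilon$. A learner must then distinguish these two cases.

First take $k'=1$ and $V=\{1\}$. Then $\mathrm{KL}(P_1\|P_{-1})\le3q\sigma^2$. The two errors of any test sum to at least $\frac12e^{-n\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4). Hence $n\ge cM\log(1/\delta)/(\gamma\epsilon)^2$. This also settles the case of bounded $k$.

For large $k$, take $k'=\lfloor(k-1)/2\rfloor$, and let $V$ consist of $|V|=\lceil e^{k'/10}\rceil$ independent uniform vectors. Let $\bar P_V$ and $\bar P$ be the averages of $P_u^{\otimes n}$ over $V$ and over the whole cube. Computing a variance at each sample $\omega$ gives
$$\mathbb E_V\,\chi^2(\bar P_V\|\bar P)\le\frac1{|V|}\sum_\omega\frac{\mathbb E_u[P_u^{\otimes n}(\omega)^2]}{\bar P(\omega)}.$$
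Condition on the sequence of indices $j\in\{0,\dots,k'\}$, whose law does not depend on $u$. The sum then factorizes over $j\ge1$. If index $j$ occurs $n_j$ times, and $p_\pm$ are the laws of $n_j$ independent signs with mean $\pm\sigma$, its factor is
$$\sum\frac{p_+^2+p_-^2}{p_++p_-}\le1+\sum(\sqrt{p_+}-\sqrt{p_-})^2=3-2(1-\sigma^2)^{n_j/2}\le e^{2n_j\sigma^2}.$$
Since $\sum_{j\ge1}n_j\sim\mathrm{Bin}(n,q)$, we obtain $\mathbb E_V\chi^2\le e^{4nq\sigma^2}/|V|$.

Suppose $nq\sigma^2\le k'/64$. For large $k$, some $V$ then has $\mathrm{TV}(\bar P_V,\bar P)\le0.1$. By Hoeffding's inequality, a uniform $u$ has $\max_v\langle u,v\rangle>k'/2$ with probability at most $|V|e^{-k'/8}\le0.1$. The learner would thus test $\bar P_V$ against $\bar P$ with total error at most $2\delta+0.1<0.9$, which is impossible. So $n\ge cMk/(\gamma\epsilon)^2$. Together with (7) and the two-point bound, this proves the theorem. □

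### Proof of Theorem 4

We use three lemmas, which are proved after the theorem. The first estimates one term of the dual (2) from Poisson counts, with a parameter $\Omega$ that trades bias against sensitivity.

**Lemma 9.** *For $\Omega\ge1$ and $\eta\in[0,2]$ there is a function $\Psi_\eta:\mathbb Z_+^2\to\mathbb R$ with the following properties.*

*(i) Increasing either argument by one changes $\Psi_\eta$ by at most $Ce^{\Omega^2}$.*

*(ii) If $X\sim\mathrm{Poi}(a)$ and $X'\sim\mathrm{Poi}(a')$ are independent and $a\le a'$, then*
$$(a-(\eta+3\epsilon)a')_+-\frac{C}{\epsilon\Omega^2}\le\mathbb E\Psi_\eta(X,X')\le(a-(\eta-3\epsilon)a')_++\frac{C}{\epsilon\Omega^2}.$$

Most of the bias in (ii) is expressed as a shift of $\eta$, which costs little once we minimize over $\eta$. This is what keeps the sample size linear in $M$.

The second lemma is a known concentration inequality (see Wu, 2000). It handles the dependence between overlapping basis functions.

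**Lemma 10.** *Let $\Pi$ be a Poisson process with finite intensity $\mu$. Suppose that adding a point $z$ to any configuration changes $G$ by at most $\rho(z)\le\rho_0$. Then*
$$\Pr(|G(\Pi)-\mathbb EG(\Pi)|>t)\le2\exp\left(-\frac{t^2}{2\int\rho^2d\mu+2\rho_0t/3}\right).$$

The third lemma supplies the priors for the lower bound.

**Lemma 11.** *There are absolute constants $C_1\ge1\ge c_1>0$ with the following property. For $R,\Omega\ge1$, put $\lambda=(C_1R/\Omega)^2$ and $\psi(a)=\min\{1,R(a/\lambda-1)_+\}$. There are laws $\pi_\pm$ on $[0,\infty)$, with means at most $2\lambda$, such that $\pi_+\psi-\pi_-\psi\ge c_1$ and the mixtures $\bar p_\pm=\int\mathrm{Poi}(a)\,\pi_\pm(da)$ satisfy*
$$\tau:=\mathrm{TV}(\bar p_+,\bar p_-)\le Ce^{-\Omega^2/2}.$$

#### Upper bound

Let $n$ be at least a large constant times (5). Split the sample into four parts of size $m=\lfloor n/4\rfloor$.

If $k\le D$, put $K=1$ and $s=k$. Otherwise put
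$$K=e(k/D)^{1/8},\qquad s=\lceil k/K\rceil,\qquad\Omega^2=\log K.$$
In the latter case $\log K\asymp\log(2+k/D)$, $K^5D=e^8k/K^3$, and $s\le2k/K$ because $K\le k$. Hence $m\epsilon^2/M$ exceeds any prescribed constant multiple of
$$s\log(ek/s),\qquad k/\Omega^2,\qquad K^5D.\tag{8}$$
When $k\le D$, it exceeds any prescribed multiple of $k+d+\log(1/\delta)$, which is all that Step 1 needs.

*Step 1: a pilot estimate.* Hats denote empirical versions computed from the first part. There are at most $(ek/s)^s$ sets with $|S|\le s$. By (3), Lemma 8 applies to $w=\phi_S/\max(1,g_S)$ for each of them. Any larger set can be cut into such sets. So, with probability $1-\delta/4$, for all $S\subseteq[k]$ and $\ell\in\mathcal F$,
$$|\hat g_S-g_S|,\ |\hat h_S-h_S|\ \le\ \epsilon\big(\lceil|S|/s\rceil+g_S\big).\tag{9}$$
Assume (9) from now on. Since $\lceil k/s\rceil\le2K$, maximizing over $S$ gives, for $\eta\in[0,2]$,
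$$F(\eta+3\epsilon)-9K\epsilon\le\hat F(\eta)\le F(\eta-3\epsilon)+9K\epsilon.\tag{10}$$
By (2), the value $\hat F_*=\min_{[0,3/2]}\hat F$ is within $9K\epsilon$ of $L(\ell)$.

This finishes the case $k\le D$. The same choice $K=1$ shows that $CM(k+d+\log(1/\delta))/\epsilon^2$ samples always suffice for the dual form of the empirical game. Now let $k>D$.

*Step 2: heavy and light basis functions.* Let $H=\{j:\hat g_j>1/s\}$ and $T=[k]\setminus H$. For $S\subseteq H$, the quantity $u=1+|S|/s+g_S$ satisfies
$$u\le1+\hat g_S+g_S\le1+2g_S+\epsilon u,$$
so $u\le2+4g_S$. Substituting in (9) and maximizing over $S\subseteq H$ gives, for $\eta\in[0,2]$,
$$U_H(\eta+12\epsilon)-6\epsilon\le\hat U_H(\eta)\le U_H(\eta-12\epsilon)+6\epsilon.\tag{11}$$

For the light functions, $\hat g_T\le K$ and each $\hat g_j\le1$. By (9), $g_T\le2K$ and each $g_j\le2$. With (3), almost surely,
$$P\phi_T\le2K,\qquad\phi_T\le2KM,\qquad\phi_j\le2M\quad(j\in T).\tag{12}$$

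*Step 3: a few candidates for $\eta$.* Let $I=\{\eta\in[0,3/2]:\hat F(\eta)\le\hat F_*+18K\epsilon\}$, which is an interval by convexity. By (10), it contains $\eta_1=\eta^*+3\epsilon$, and $F(\eta+3\epsilon)\le L(\ell)+36K\epsilon$ throughout $I$. Also $F(\eta_1+3\epsilon)\le L(\ell)+6\epsilon$.

Cut $I$ into $\lceil K\rceil$ equal pieces, counting the endpoints as division points. Let $\eta_2$ be the endpoint farther from $\eta_1$. Some division point has the form $\eta=(1-u)\eta_1+u\eta_2$ with $0\le u\le2/K$. By convexity it satisfies $F(\eta+3\epsilon)\le L(\ell)+78\epsilon$.

Form $\Gamma(\ell)$ by adding $15\epsilon$ to each division point and rounding up to a multiple of $\epsilon$. Then $\Gamma(\ell)\subset[0,2]$, $|\Gamma(\ell)|\le K+2$, and
$$\min_{\eta\in\Gamma(\ell)}F(\eta-12\epsilon)\le L(\ell)+79\epsilon.\tag{13}$$

*Step 4: a finite set of models.* Let $P'_m$ be the empirical measure of the second part, and put $w=\phi_T/(2K)$. The class $\{|\ell-\ell'|:\ell,\ell'\in\mathcal F\}$ satisfies (1) with $Cd$ in place of $d$. By (8), (12) and Lemma 8, with probability $1-\delta/4$ the $w$-weighted means over this class and over $\{1\}$ are estimated within $\epsilon/K$.

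The measure $wP'_m$ then has mass at most $2$. So $\mathcal F$ has an $(\epsilon/K)$-cover $\mathcal F_0\subseteq\mathcal F$ in $L_1(wP'_m)$ with $\log|\mathcal F_0|\le4d\log(2eK/\epsilon)$. Write $\ell_0$ for a nearest centre to $\ell$. Then
$$P(\phi_T|\ell-\ell_0|)\le4\epsilon.\tag{14}$$
Hence replacing $\ell$ by $\ell_0$ changes $U_T$ by at most $4\epsilon$ at every $\eta$.

*Step 5: correcting the light terms.* Put $\nu=m/2$ and $\beta=\nu/(2M)$. Take independent $\mathrm{Poi}(\nu)$ numbers of points from the third and fourth parts. The parts are too short with probability at most $2e^{-\nu/3}\le\delta/4$. We count this as failure and analyse the procedure with an unlimited supply of points. We then have independent Poisson processes $\Pi,\Pi'$ of intensity $\nu P$.

For $j\in T$, let $X_j$ count the points of $\Pi$ that survive independent thinning with retention probability $\min\{1,\phi_j\ell_0/(2M)\}$. Define $X'_j$ from $\Pi'$ with retention probability $\min\{1,\phi_j/(2M)\}$. By (12), $X_j\sim\mathrm{Poi}(\beta P(\phi_j\ell_0))$ and $X'_j\sim\mathrm{Poi}(\beta g_j)$, and these two counts are independent. Average out the thinning:
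$$\tilde U(\ell_0,\eta)=\frac1\beta\sum_{j\in T}\mathbb E\big[\Psi_\eta(X_j,X'_j)\mid\Pi,\Pi'\big].$$
By (8), $Ck/(\beta\epsilon\Omega^2)\le\epsilon$. Lemma 9(ii) and (14) therefore give, conditionally on the first two parts and with $U_T$ computed for $\ell$,
$$U_T(\eta+3\epsilon)-5\epsilon\le\mathbb E\tilde U(\ell_0,\eta)\le U_T(\eta-3\epsilon)+5\epsilon.\tag{15}$$

A new point $z$ in either process raises the $j$th count by one with probability at most $\phi_j(x)/(2M)$. By Lemma 9(i), it changes $\tilde U$ by at most $\rho(z)=CK\phi_T(x)/\nu$. By (12), $\rho\le CK^2M/\nu$ and $2\nu P\rho^2\le CK^4M/\nu$. Apply Lemma 10 to the pair $(\Pi,\Pi')$, viewed as one process on two copies of the sample space:
$$\Pr(|\tilde U-\mathbb E\tilde U|>\epsilon)\le2\exp\big(-cm\epsilon^2/(MK^4)\big).$$

The pairs $(\ell_0,\eta)$ with $\eta\in\Gamma(\ell)$ are determined by the first two parts. There are at most $K+2$ of them if $d=0$, and at most $|\mathcal F_0|(2/\epsilon+1)$ if $d\ge1$. In both cases the logarithm of their number is at most $CKD$. By (8), all the deviations are at most $\epsilon$ with probability $1-\delta/4$.

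*Step 6: the estimator.* Define
$$\tilde L(\ell)=\min_{\eta\in\Gamma(\ell)}\big\{\eta+\hat U_H(\eta)+\tilde U(\ell_0,\eta)\big\}.$$
With probability $1-\delta$ all the events above hold. By (11), (15) and the monotonicity of $U_T$, the expression in braces lies between $F(\eta+12\epsilon)-24\epsilon$ and $F(\eta-12\epsilon)+24\epsilon$. By (2) and (13), for every $\ell\in\mathcal F$,
$$L(\ell)-24\epsilon\le\tilde L(\ell)\le L(\ell)+103\epsilon .$$

#### Lower bound

Put $m_0=\lceil64/c_1^2\rceil$. By (7), only the last term of (5) remains, and we may assume $k>2m_0$. Let $R=2^r$ be the largest power of two not exceeding $c_1/(10^5\epsilon)$. For small $c_0$ we have $r\ge\frac12\log(1/\epsilon)$. We will choose $\Omega\ge1$ and integers $m\ge m_0$ and $1\le b\le dr$ with $k'=2bm<k$. Take $\lambda,\psi,\pi_\pm,\tau$ from Lemma 11, and assume $\tau\le c_1/4$.

*The game.* Use a buffered game whose $k'$ non-buffer groups form $b$ blocks, each with two halves of $m$ groups. A model $\theta\in\{1,2\}^b$ selects one half of each block. Pack the blocks into at most $d$ bundles of at most $r$ blocks each. Encode the restriction of $\theta$ to each bundle injectively by a number in $[R]$.

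A point of group $j\ge1$ has a label in $\{\uparrow,\downarrow\}\cup[R]$. The loss is $1$ on $\uparrow$ and $0$ on $\downarrow$. On a label $y\in[R]$, the loss is $0$ if $j$ lies in a selected half and $y$ is the code of $\theta$ on the bundle containing $j$. Otherwise it is $1/2$.

Only labels in $[R]$ give losses that depend on $\theta$. A zero loss at such a point determines $\theta$ on its bundle, and so determines all other losses in that bundle. A shattered set therefore has at most one point per bundle, and the pseudo-dimension is at most $d$.

*The distributions.* For $a\in\mathbb R_+^{k'}$, give intensity $a_j$ to $(j,\uparrow)$, intensity $\lambda$ to $(j,\downarrow)$, and intensity $\lambda/R$ to each $(j,y)$ with $y\in[R]$. Give the buffer intensity $\Lambda_0=64Mk'\lambda$. Dividing by the total intensity $\Lambda$ defines a distribution $P_a$.

Call $a$ *typical* if $\sum_ja_j\le62k'\lambda$. In that case $P_a(x\ne0)\le1/M$ and $\Lambda\le2\Lambda_0$. By (4),
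$$L(\theta)=\frac12+\frac{M}{2\Lambda}\sum_j\Big(a_j-\lambda-\frac\lambda R\mathbf 1\{j\text{ selected}\}\Big)_+=\text{const}-\frac{M\lambda}{2\Lambda R}\sum_{j\text{ selected}}\psi(a_j),$$
where the constant does not depend on $\theta$.

Call a block *lost* if the sum of $\psi(a_j)$ over its unselected half exceeds the sum over its selected half by at least $c_1m/4$. For typical $a$, each lost block contributes at least $c_1/(2048bR)$ to the excess loss, and no block contributes a negative amount. So losing at least a fraction $1/44$ of the blocks costs more than $\epsilon$.

*The prior.* In each block, independently, mark one half uniformly at random. Draw the $a_j$ independently, from $\pi_+$ in marked halves and from $\pi_-$ elsewhere. Then generate independent Poisson counts with the intensities above.

Suppose a learner succeeds with $n\le\Lambda_0$ samples. Order the generated points at random and, if there are at least $n$, give it the first $n$. Conditionally on $a$ and the total count, these are i.i.d. from $P_a$. Let $\mathcal E$ be the event that $a$ is typical and the buffer count is at least $n$. The learner's guarantee implies
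$$\Pr(\mathcal E,\ \text{at least }b/44\text{ blocks are lost})\le\delta.\tag{16}$$

*A coupling.* We claim that for every block $i$,
$$\Pr(\mathcal E,\ \text{block }i\text{ is lost})\ge\tfrac18(1-\tau)^{2m}\ge\tfrac18e^{-4m\tau}.\tag{17}$$

Draw a count $X$ from $\min(\bar p_+,\bar p_-)/(1-\tau)$. Then draw $a^+$ and $a^-$ from the posteriors given $X$ under $\pi_+$ and $\pi_-$. The true joint law of an intensity and its count under $\pi_\pm$ dominates $1-\tau$ times the law of $(a^\pm,X)$. Hence
$$\mathbb Ea^\pm\le4\lambda,\qquad\mathbb E\psi(a^+)-\mathbb E\psi(a^-)\ge c_1-2\tau\ge c_1/2.$$

Use independent copies of $(a^+,a^-,X)$ for the $\uparrow$ counts of the $2m$ groups in block $i$, and generate everything else as before. This gives one data set and two intensity vectors, one for each way of marking block $i$.

By Markov's inequality, each vector is atypical with probability at most $1/8$. By Chebyshev's inequality, its marked half fails to lead by $c_1m/4$ in $\psi$-sum with probability at most $8/(c_1^2m)\le1/8$. Independently, the buffer count is at least $n$ with probability at least $1/2$. So with probability at least $1/4$, both vectors satisfy $\mathcal E$ and both have their marked half leading.

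On that event, whichever half the learner selects, block $i$ is lost under one of the two vectors. Each marking has prior probability $1/2$, and returning to the true law costs a factor $(1-\tau)^{2m}$. This proves (17).

*First choice of parameters.* Take
$$b=\min\{dr,\lfloor(k-1)/(2m_0)\rfloor\},\qquad m=\lfloor(k-1)/(2b)\rfloor.$$
Then $k'\ge k/4$ and $m_0\le m\le\max\{2m_0,k/(2dr)\}$. By Lemma 11 we can ensure $\tau\le1/(4m)\le c_1/4$ with
$$\Omega^2\le C\log\big(2+k/(d\log(1/\epsilon))\big).$$
Let $Z\in[0,1]$ be the fraction of lost blocks on $\mathcal E$, and zero elsewhere. By (17), $\mathbb EZ\ge1/(8e)>1/22$. Thus $\Pr(Z\ge1/44)\ge1/44$, contradicting (16).

*Second choice of parameters.* Take $b=1$ and $m=\lfloor(k-1)/2\rfloor$, so that there are only two models. We can ensure $\tau\le\min\{c_1/4,\log(1/\delta)/(8m)\}$ with
$$\Omega^2\le C\log\big(2+k/\log(1/\delta)\big).$$
The right side of (17) is then at least $\sqrt\delta/8>\delta$, again contradicting (16).

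For either choice, then,
$$n>\Lambda_0=64Mk'(C_1R/\Omega)^2\ge\frac{cMk}{\epsilon^2\Omega^2}.$$
One of $d\log(1/\epsilon)$ and $\log(1/\delta)$ is at least $D/2$, and the corresponding choice gives the last term of (5). For estimation with $d=0$, use the second choice, whose bound does not involve $d$, and the two-model reduction. □

#### Proof of Lemma 9

Let $J(t)=c_J(\sin(t/8)/t)^8$, normalized to be a probability density. It is even and has a finite sixth moment. Its Fourier transform $\hat J$ is a positive multiple of an eightfold convolution of $\mathbf 1_{[-1/8,1/8]}$. So $\hat J$ is non-negative, of class $C^6$, and supported in $[-1,1]$.

Define a real even function $\kappa$ by $\hat\kappa(\omega)=\hat J(\omega/\Omega)e^{\omega^2/4}$. Its convolution with the $N(0,\frac12)$ density is $\Omega J(\Omega t)$. Fourier inversion gives
$$(1+t^4)|\kappa(t)|\le\|\hat\kappa\|_1+\|\hat\kappa^{(4)}\|_1\le C\Omega^5e^{\Omega^2/4},$$
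and therefore $\int(1+t^2)|\kappa(t)|\,dt\le Ce^{\Omega^2/2}$. Put
$$\Phi(u,u')=\iint\big((u+t)^2-\eta(u'+t')^2\big)_+\kappa(t)\kappa(t')\,dt\,dt',$$
$$\Psi_\eta(i,i')=\mathbb E\,\Phi\big(\sqrt{G_i},\sqrt{G'_{i'}}\big),$$
where $G_i$ and $G'_{i'}$ are independent Gamma variables of unit scale and shapes $i+\frac12$ and $i'+\frac12$.

For (i), couple $G_{i+1}=G_i+E$ with $E$ standard exponential. Then
$$\big|(\sqrt{G_{i+1}}+t)^2-(\sqrt{G_i}+t)^2\big|\le E+2|t|\sqrt E,$$
which has mean at most $1+2|t|$. As $\eta\le2$, either increment of $\Psi_\eta$ is at most $2\|\kappa\|_1\int(1+2|t|)|\kappa|\le Ce^{\Omega^2}$ in absolute value.

For (ii), the identity $i!\,\Gamma(i+\frac12)=\sqrt\pi\,(2i)!/4^i$ shows that $\sqrt{G_X}$ has density
$$\sum_{i\ge0}\frac{e^{-a}a^i}{i!}\,\frac{2u^{2i}e^{-u^2}}{\Gamma(i+\frac12)}=\frac{e^{-(u-\sqrt a)^2}+e^{-(u+\sqrt a)^2}}{\sqrt\pi}\qquad(u>0).$$
This is the law of $|\sqrt a+N(0,\frac12)|$. Since $\Phi$ is even in each argument, the absolute value can be dropped. Fubini's theorem now gives
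$$\mathbb E\Psi_\eta(X,X')=\mathbb E(\tilde a-\eta\tilde a')_+,\qquad\tilde a=(\sqrt a+\xi/\Omega)^2,\quad\tilde a'=(\sqrt{a'}+\xi'/\Omega)^2,$$
where $\xi,\xi'$ are independent with density $J$.

By the AM–GM inequality, $|\tilde a-a|\le\epsilon a+2\xi^2/(\epsilon\Omega^2)$, and likewise for $\tilde a'$. Because $a\le a'$ and $\eta\le2$,
$$|(\tilde a-\eta\tilde a')-(a-\eta a')|\le3\epsilon a'+\frac{2\xi^2+4\xi'^2}{\epsilon\Omega^2}.$$
Taking positive parts and expectations proves (ii). □

#### Proof of Lemma 10

Write $\Pi$ as a sum of $N$ independent processes $\Pi_i$ of intensity $\mu/N$, and reveal them in order. The $i$th increment of the Doob martingale of $G$ is
$$Y_i=\mathbb E[G(\Pi)-G(\Pi-\Pi_i)\mid\Pi_1,\dots,\Pi_i]$$
minus its mean given $\Pi_1,\dots,\Pi_{i-1}$. We have $|Y_i|\le Z_i:=\sum_{z\in\Pi_i}\rho(z)$.

For $u\ge0$, the conditional log moment generating function of this increment, at $u$ or at $-u$, is therefore at most
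$$\mathbb E[e^{uZ_i}-1-uZ_i]=\exp\Big(\frac1N\int(e^{u\rho}-1)\,d\mu\Big)-1-\frac uN\int\rho\,d\mu.$$
Summing over $i$ and letting $N\to\infty$ gives, for $u<3/\rho_0$,
$$\log\mathbb Ee^{\pm u(G-\mathbb EG)}\le\int(e^{u\rho}-1-u\rho)\,d\mu\le\frac{u^2\int\rho^2d\mu}{2(1-u\rho_0/3)}.$$
Chernoff's bound finishes the proof. □

#### Proof of Lemma 11

Let $J$ be as in the proof of Lemma 9, and put $v=\int t^2J(t)\,dt$. Since $\hat J(3)=0$, the functions $J_\pm(t)=J(t)(1\mp\cos3t)$ are even probability densities. Let $\pi_\pm$ be the law of
$$a=(\sqrt\lambda+\xi/\Omega)^2=\lambda\big(1+\xi/(C_1R)\big)^2,\qquad\xi\sim J_\pm .$$
Its mean is at most $\lambda(1+2v/C_1^2)$, which is at most $2\lambda$ for large $C_1$.

Using $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$, we find
$$\Delta:=\int t_+(J_+-J_-)\,dt=-\int|t|J(t)\cos3t\,dt=\frac1\pi\int_2^4\frac{\hat J(\omega-3)}{\omega^2}\,d\omega>0.$$
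The value $\psi(a)$ is $2\xi/C_1+\xi^2/(C_1^2R)$ clipped to $[0,1]$. Since $(u-1)_+\le u^2/4$, it differs from $2\xi_+/C_1$ by at most $2\xi^2/C_1^2$. So, for large $C_1$,
$$\pi_+\psi-\pi_-\psi\ge2\Delta/C_1-4v/C_1^2\ge\Delta/C_1=:c_1.$$

Finally, let $p_j(u)=e^{-u^2}u^{2j}/j!$ for $j\ge0$. Then
$$\tau\le\sum_j\left|\int p_j(\sqrt\lambda+t/\Omega)\,J(t)\,e^{3\mathrm it}\,dt\right|.$$
Each integrand is entire and decays in horizontal strips, so we may move the contour to $\operatorname{Im}t=y:=\Omega^2/2\ge1/2$. For real $u$ and $t$,
$$\sum_j|p_j(u+\mathrm iy/\Omega)|=e^{2y^2/\Omega^2},\qquad|J(t+\mathrm iy)|\le\frac{c_Je^y}{(t^2+y^2)^4},\qquad|e^{3\mathrm i(t+\mathrm iy)}|=e^{-3y}.$$
Therefore $\tau\le Ce^{2y^2/\Omega^2-2y}=Ce^{-\Omega^2/2}$. □

### Proof of Proposition 5

Use a buffered game with $k'=\min\{k-1,\lfloor n/(64M)\rfloor\}$ non-buffer groups, each of probability $1/(64Mk')$. On these groups let the loss be a fair coin in $\{0,1\}$, so that $L(\ell)=1/2$.

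Put $\lambda=n/(64Mk')\ge1$, and let $S_j$ be the number of ones minus the number of zeros observed in group $j$. Then $S_j$ is symmetric, $\mathbb ES_j^2=\lambda$, and $\mathbb ES_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt\lambda/2$.

So $W=\sum_j(S_j)_+$ has $\mathbb EW\ge k'\sqrt\lambda/4$ and $\mathbb EW^2\le k'^2\lambda/2$. By the Paley–Zygmund inequality, $W\ge k'\sqrt\lambda/8$ with probability at least $1/32$. By Markov's inequality, $P_n(x\ne0)>1/M$ with probability at most $1/64$. Hence, with probability at least $1/64$, formula (4) applied to $P_n$ gives
$$L_n(\ell)-\frac12=\frac{MW}{2n}\ge\frac1{128}\sqrt{\frac{Mk'}{n}}=:\Delta_n\ge c\min\{1,\sqrt{Mk/n}\}.$$

For the second claim, add a model whose loss equals $\frac12+\Delta_n/2$ everywhere, including on the buffer. On the same event the empirical game selects it, and its excess adversarial loss is $\Delta_n/2$. □

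### Proofs of Corollaries 6 and 7

Normalization gives $L(a\ell+b)=aL(\ell)+b$ for $a\ge0$.

The class $\{(1+\ell_\theta-\ell_{\theta'})/2\}$ takes values in $[0,1]$ and satisfies (1) with $2d$ in place of $d$. Estimate $L$ on it within $\epsilon/2$, undo the affine map, and take the supremum over $\theta'$. This estimates $\mathrm{Reg}$ uniformly within $\epsilon$, and Corollary 6 follows.

For Corollary 7, the minimax theorem gives
$$L^{\rm MM}(\theta,\bar\zeta)=\min_{\|\mu\|_*\le1}\big\{L(\ell_\theta-\mu^\top\zeta)+\mu^\top\bar\zeta\big\},$$
where $\|\cdot\|_*$ is the dual norm. The dual ball has a $u$-net of size at most $(3/u)^p$. So the $[0,1]$-valued class $\{(1+\ell_\theta-\mu^\top\zeta)/3\}$ satisfies (1) with $d+p$ in place of $d$. Estimating $L$ on it within $\epsilon/3$ proves the claim. □
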